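\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\VEC}{\mathbf}
\newcommand{\MEAN}[1]{\langle #1\rangle}
\newcommand{\SQ}[2]{\|#1\|^2_{#2}}
\newcommand{\TRANS}{\intercal}
\newcommand{\important}[1]{\textbf{\itshape #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\begin{document}

\title{Team-Optimal Control of Fully Observed Mean-Field Coupled LQ Subsystems via Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of finitely many linear quadratic subsystems, coupled through the
average of their states, is revisited. Arabneydi and Mahajan proved that if
every controller sees its own state and this average, then two Riccati
equations give the unique optimal strategy, and centralized control does no
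better. A short proof from first principles is given. One Riccati equation
makes the Bellman residual convex once the averages are fixed, the other
evaluates it when all subsystems coincide, and the control law is read off
from the case of equality. No change of variables, auxiliary system, certainty
equivalence principle, or regulator theorem is used. The companion theorem for
noisy local observations is shown, by a two-subsystem example, to be false as
stated. A corrected version is proved for Gaussian subsystems with independent
and identically distributed noise that also share the average of their
observations.
\end{abstract}

\section{Introduction}

\subsection{Motivation and literature overview}

When controllers with a common cost hold different information, linear
strategies need not be optimal, even for linear quadratic Gaussian
models~\cite{Wit}. Arabneydi and Mahajan~\cite{AM} identified a model in which
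they are. It has $n$ identical subsystems that interact through the average of
their states, called the mean-field, and each controller sees its local state
and the mean-field. Their main theorem \cite[Theorem~1]{AM} expresses the
optimal strategy through two Riccati equations that do not involve~$n$.

We know of two approaches to this theorem.
\begin{enumerate}
\item \emph{Decompose the system.} In~\cite{AM}, states and actions are split
into averages and deviations. The dynamics and the cost are rewritten as those
of an auxiliary system with $n+1$ components. Certainty equivalence removes the
noise, which is correlated across components; the linear quadratic regulator
(LQR) theorem is applied to each component; and the solution, whose deviations
must sum to zero, is transformed back. This method extends to several
populations~\cite{AM2} and to networks~\cite{GM}. An orthogonal change of
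coordinates was used earlier for a related problem in~\cite{MM}.

\item \emph{Decompose the Riccati equation.} Patel and Chapman~\cite{PC}, who
treat a risk-aware extension, apply the LQR theorem to the stacked system. They
develop the algebra of a family of Kronecker-structured matrices and show by
induction that the large Riccati recursion stays in this family.
\end{enumerate}
For related mean-field models, optimality has also been obtained from
forward-backward stochastic equations~\cite{WZZ} and by completing squares in
the mean and in the deviation from it~\cite{Yong,LTT}. The last method is the
closest to ours. The quadratic candidate for the value function is standard in
that literature, and summing Bellman residuals along a trajectory is
classical~\cite{Astrom}.

\subsection{Contributions and salient features of the results}

\important{We prove the full observation theorem of~\cite{AM} without
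decomposing the system or its Riccati equation.} The argument rests on one
observation: replacing every subsystem by the average subsystem cannot increase
the Bellman residual. This reduces the verification to the case $n=1$, which is
a single completed square. The terms created by the coupling are unaffected by
the replacement, so they never have to be collected or simplified.

The gap in Jensen's inequality for a quadratic form is a variance, so our step
is related to the variance identity \cite[Lemma~1]{AM}. However, we use only
strict convexity, and only once. We do not split states, actions, noise, or
costs, and we invoke no theorem of control theory. \important{Optimality,
uniqueness, and equality with the centralized performance all follow from the
same inequality.} The noise need only be square integrable, centered, and
independent over time and of the initial states. It may be non-Gaussian and
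correlated across subsystems.

A second result, \cite[Theorem~2]{AM}, asserts that under noisy local
observations it is optimal to substitute a local estimate for the local state.
\important{That statement is false}, as is the accompanying claim of
centralized performance in the noisy model. We give a counterexample with
$n=2$. Under the Gaussian assumptions of~\cite{AM}, we then recover both
conclusions, with a corrected filter, \important{provided that the average of
the observations is also shared}. The idea of sharing this average, and the
form of the filter, are due to Arabneydi and Aghdam~\cite{AA}, who study a
model in which the mean-field itself is not observed.

\section{Problem formulation and the main results}

\subsection{Notation}

We keep most of the notation of~\cite{AM}. A bold symbol is a tuple over the
subsystems, $\VEC x=(x^1,\dots,x^n)$, with average
$\MEAN{\VEC x}=\frac1n\sum_i x^i$. The history $(X_1,\dots,X_t)$ is written
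$X_{1:t}$. For a symmetric matrix $M$, definite or not,
$\SQ{x}{M}=x^\TRANS Mx$.

\subsection{Model and problem formulation}

There are $n$ subsystems and $T$ time steps. Subsystem $i$ has state
$X^i_t\in\mathbb R^{d_x}$ and action $U^i_t\in\mathbb R^{d_u}$, and
$Z_t=\MEAN{\VEC X_t}$.

\subsubsection{System dynamics}
The states obey $\VEC X_{t+1}=\VEC f_t(\VEC X_t,\VEC U_t)+\VEC W_t$, where
\begin{equation}\label{eq:dyn}
  f^i_t(\VEC x,\VEC u)=A_tx^i+B_tu^i+D_t\MEAN{\VEC x}.
\end{equation}
The tuples $\VEC X_1,\VEC W_1,\dots,\VEC W_T$ are independent and square
integrable, and $\EXP[\VEC W_t]=0$. The components of any one tuple may be
dependent.

\subsubsection{Per-step cost}
Given symmetric matrices $Q_t\succeq0$, $P_t\succeq0$, and $R_t\succ0$, let
\begin{equation}\label{eq:cost}
  c_t(\VEC x,\VEC u)=\frac1n\sum_{i=1}^n
  \big[\SQ{x^i}{Q_t}+\SQ{u^i}{R_t}\big]+\SQ{\MEAN{\VEC x}}{P_t}.
\end{equation}

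\subsubsection{Observation model and information structure}
In the \emph{full observation model}, a strategy $\VEC g$ consists of
measurable laws
\begin{equation}\label{eq:full}
  U^i_t=g^i_t(X^i_{1:t},U^i_{1:t-1},Z_{1:t}).
\end{equation}
In the \emph{noisy observation model}, controller $i$ measures
$Y^i_t=C^x_tX^i_t+C^z_tZ_t+V^i_t$ and uses
\begin{equation}\label{eq:noisy}
  U^i_t=g^i_t(Y^i_{1:t},U^i_{1:t-1},Z_{1:t}).
\end{equation}
For this model only, all of the $X^i_1$, $W^i_t$, and $V^i_t$ are assumed to be
independent centered Gaussian vectors, with respective covariances $\Sigma_X$,
$\Sigma_W$, and $\Sigma_V$. In either model, a \emph{centralized} strategy may
base each action on the pooled data of all controllers.

\subsubsection{The optimization problem}
The team faces the following task.
\begin{problem}\label{prob}
Minimize $J(\VEC g)=\EXP^{\VEC g}\big[\sum_{t=1}^Tc_t(\VEC X_t,\VEC U_t)\big]$
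over the strategies allowed by the information structure.
\end{problem}
A law can be altered at no cost on histories that do not occur. As usual,
therefore, the optimal strategy is called \emph{unique} if all optimal
strategies produce the same states and actions almost surely.

\subsection{The main results}

\subsubsection{Full observation model}
Put
\[
  (A^x_t,Q^x_t)=(A_t,Q_t),\quad (A^z_t,Q^z_t)=(A_t+D_t,\,Q_t+P_t).
\]
For each label $\bullet\in\{x,z\}$, set $M^\bullet_{T+1}=0$ and, for
$t=T,\dots,1$,
\begin{equation}\label{eq:ric}
\begin{aligned}
  H^\bullet_t&=R_t+B_t^\TRANS M^\bullet_{t+1}B_t,\\
  K^\bullet_t&=-(H^\bullet_t)^{-1}B_t^\TRANS M^\bullet_{t+1}A^\bullet_t,\\
  M^\bullet_t&=Q^\bullet_t+(A^\bullet_t)^\TRANS M^\bullet_{t+1}A^\bullet_t
    -(K^\bullet_t)^\TRANS H^\bullet_tK^\bullet_t .
\end{aligned}
\end{equation}
These are the two Riccati equations of~\cite{AM}. In particular,
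$K^x_T=K^z_T=0$, $M^x_T=Q_T$, and $M^z_T=Q_T+P_T$.

\begin{theorem}[Arabneydi and Mahajan]\label{thm:full}
In the full observation model, Problem~\ref{prob} has the unique optimal
strategy
\begin{equation}\label{eq:law}
  U^i_t=K^x_tX^i_t+(K^z_t-K^x_t)Z_t,\quad i=1,\dots,n.
\end{equation}
It is also the unique optimal centralized strategy.
\end{theorem}

\subsubsection{Noisy observation model}
According to \cite[Theorem~2]{AM}, the optimal strategy of the
form~\eqref{eq:noisy} is
\begin{equation}\label{eq:ce}
  U^i_t=K^x_t\hat X^i_t+(K^z_t-K^x_t)Z_t,\quad i=1,\dots,n.
\end{equation}
There, $\hat X^i_t$ is described both as
$\EXP[X^i_t\mid Y^i_{1:t},Z_{1:t},U^i_{1:t-1}]$ and as the output of a
recursion started at $\hat X^i_1=0$. The two descriptions disagree, and the
claim fails for each.

\begin{proposition}\label{prop:false}
There is a scalar noisy observation model with $n=T=2$ in which
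\eqref{eq:ce}, under either description of $\hat X^i_t$, is not optimal among
the strategies~\eqref{eq:noisy}. In this model, the infimum of $J$
over~\eqref{eq:noisy} is strictly larger than the centralized optimum.
\end{proposition}

To state a corrected version, let $S_1=\Sigma_X$ and
\begin{equation}\label{eq:filterric}
\begin{aligned}
  L_t&=S_t(C^x_t)^\TRANS\big(C^x_tS_t(C^x_t)^\TRANS+\Sigma_V\big)^{-1},\\
  S_{t+1}&=A_t(I-L_tC^x_t)S_tA_t^\TRANS+\Sigma_W .
\end{aligned}
\end{equation}
This is the filter Riccati equation of~\cite{AM}.

\begin{theorem}\label{thm:noisy}
In the noisy observation model, suppose that the inverses
in~\eqref{eq:filterric} exist (for instance, $\Sigma_V\succ0$) and that every
controller also observes and recalls $\MEAN{\VEC Y_t}$. Then the unique optimal
strategy is~\eqref{eq:ce} with $\hat X^i_t=Z_t+\xi^i_t$, where $\pi^i_1=0$ and
\begin{equation}\label{eq:filter}
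\begin{aligned}
  \xi^i_t&=\pi^i_t+L_t\big(Y^i_t-\MEAN{\VEC Y_t}-C^x_t\pi^i_t\big),\\
  \pi^i_{t+1}&=(A_t+B_tK^x_t)\xi^i_t .
\end{aligned}
\end{equation}
It is also the unique optimal centralized strategy, and under it
$\hat X^i_t=\EXP[X^i_t\mid\VEC Y_{1:t},Z_{1:t}]$.
\end{theorem}

\section{Proof of the main results}

We show that a Bellman residual is non-negative and vanishes exactly at the
law~\eqref{eq:law}. The cost of any strategy is a constant plus the sum of its
expected residuals, which gives Theorem~\ref{thm:full}.
Sections~\ref{sec:res} and~\ref{sec:full} contain the whole of that proof.

\subsection{The Bellman residual}\label{sec:res}

For $\bullet\in\{x,z\}$ and all vectors $x$ and $u$,
\begin{multline}\label{eq:square}
  \SQ{x}{Q^\bullet_t}+\SQ{u}{R_t}+\SQ{A^\bullet_tx+B_tu}{M^\bullet_{t+1}}
  -\SQ{x}{M^\bullet_t}\\
  =\SQ{u-K^\bullet_tx}{H^\bullet_t}.
\end{multline}
Indeed, the three lines of~\eqref{eq:ric} match the terms quadratic in $u$, the
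cross terms, and the terms quadratic in $x$. If $M^\bullet_{t+1}\succeq0$, then
$H^\bullet_t\succ0$, and taking $u=K^\bullet_tx$ in~\eqref{eq:square} gives
$M^\bullet_t\succeq0$. Hence \eqref{eq:ric} is well defined and every
$H^\bullet_t$ is positive definite.

Define the quadratic forms
\begin{align*}
  \Phi_t(\VEC x)&=\frac1n\sum_{i=1}^n\SQ{x^i}{M^x_t}
     +\SQ{\MEAN{\VEC x}}{M^z_t-M^x_t},\\
  r_t(\VEC x,\VEC u)&=c_t(\VEC x,\VEC u)
     +\Phi_{t+1}(\VEC f_t(\VEC x,\VEC u))-\Phi_t(\VEC x).
\end{align*}

\begin{lemma}\label{lem}
For all $\VEC x$ and $\VEC u$, we have $r_t(\VEC x,\VEC u)\ge0$, with equality
if and only if $u^i=K^x_tx^i+(K^z_t-K^x_t)\MEAN{\VEC x}$ for every~$i$.
\end{lemma}

\begin{proof}
Let $z=\MEAN{\VEC x}$ and $\bar u=\MEAN{\VEC u}$. Since
$\MEAN{\VEC f_t}=A^z_tz+B_t\bar u$, the terms of $r_t$ weighted by $P$ or
$M^z-M^x$ depend only on $(z,\bar u)$. So does the contribution of $D_tz$ to
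$\frac1n\sum_i\SQ{f^i_t}{M^x_{t+1}}$, which is
$(2A_tz+2B_t\bar u+D_tz)^\TRANS M^x_{t+1}D_tz$. What remains is the left side
of~\eqref{eq:square} for $\bullet=x$, averaged over the pairs $(x^i,u^i)$.
Thus, for some function $\varphi_t$,
\begin{equation}\label{eq:convex}
  r_t(\VEC x,\VEC u)=\frac1n\sum_{i=1}^n\SQ{u^i-K^x_tx^i}{H^x_t}
  +\varphi_t(z,\bar u).
\end{equation}
Now replace every $(x^i,u^i)$ by $(z,\bar u)$:
\begin{align*}
  r_t(\VEC x,\VEC u)
  &\stackrel{(a)}{\ge} r_t\big((z,\dots,z),(\bar u,\dots,\bar u)\big)\\
  &\stackrel{(b)}{=}\SQ{\bar u-K^z_tz}{H^z_t}\stackrel{(c)}{\ge}0 .
\end{align*}
Step $(a)$ is Jensen's inequality in~\eqref{eq:convex}, as the replacement
leaves $\varphi_t$ unchanged. Step $(b)$ is~\eqref{eq:square} for $\bullet=z$,
because $\Phi_s(y,\dots,y)=\SQ{y}{M^z_s}$ for all $s$ and $y$.

By strict convexity, $(a)$ is an equality exactly when
$u^i-K^x_tx^i=\bar u-K^x_tz$ for all $i$. Step $(c)$ is an equality exactly
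when $\bar u=K^z_tz$. These two conditions give the stated law. Conversely,
averaging that law gives $\bar u=K^z_tz$, and then both conditions hold.
\end{proof}

\subsection{Full observation model}\label{sec:full}

Take any centralized strategy $\VEC g$ of finite cost. Its actions are square
integrable because $R_t\succ0$, and hence so are its states. The noise
$\VEC W_t$ is centered and independent of $(\VEC X_t,\VEC U_t)$, so
\[
  \EXP\,\Phi_{t+1}(\VEC X_{t+1})
  =\EXP\,\Phi_{t+1}(\VEC f_t(\VEC X_t,\VEC U_t))+\EXP\,\Phi_{t+1}(\VEC W_t).
\]
Since $\Phi_{T+1}=0$, summing the definition of $r_t$ over $t$ gives
\begin{equation}\label{eq:sum}
  J(\VEC g)=J_0+\sum_{t=1}^T\EXP\,r_t(\VEC X_t,\VEC U_t),
\end{equation}
where $J_0=\EXP\,\Phi_1(\VEC X_1)+\sum_{t=1}^T\EXP\,\Phi_{t+1}(\VEC W_t)$ does
not depend on $\VEC g$. By Lemma~\ref{lem}, $J(\VEC g)\ge J_0$, with equality
if and only if \eqref{eq:law} holds almost surely at all times.

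The strategy~\eqref{eq:law} is of the form~\eqref{eq:full} and, being linear,
has finite cost. It is therefore optimal in both the decentralized and the
centralized class. Every optimal strategy satisfies~\eqref{eq:law} almost
surely, so by induction on $t$ it produces the same states and actions. This
proves Theorem~\ref{thm:full}.\hfill$\square$

\subsection{Noisy observation model}

Here we use one outside result, the Kalman filter for a single uncontrolled
system~\cite[Ch.~3]{AndersonMoore}. Let $X_{t+1}=A_tX_t+W_t$ and
$Y_t=C^x_tX_t+V_t$, where $X_1$, $W_t$, and $V_t$ are independent centered
Gaussian vectors with covariances $\Sigma_X$, $\Sigma_W$, and $\Sigma_V$. Then,
with $L_t$ as in~\eqref{eq:filterric}, the recursion $p_1=0$,
$m_t=p_t+L_t(Y_t-C^x_tp_t)$, $p_{t+1}=A_tm_t$ gives
$m_t=\EXP[X_t\mid Y_{1:t}]$.

Fix a centralized strategy of finite cost. Then $\VEC U_t$ is measurable with
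respect to $\mathcal G_t=\sigma(\VEC Y_{1:t},Z_{1:t})$, and~\eqref{eq:sum}
holds with the same derivation. Define $p^i_1=0$ and
\begin{equation}\label{eq:local}
\begin{aligned}
  m^i_t&=p^i_t+L_t(Y^i_t-C^x_tp^i_t-C^z_tZ_t),\\
  p^i_{t+1}&=A_tm^i_t+B_tU^i_t+D_tZ_t .
\end{aligned}
\end{equation}
With $E^i_t=X^i_t-m^i_t$, we have $X^i_t=\hat X^i_t+\tilde X^i_t$, where
\[
  \hat X^i_t=Z_t+m^i_t-\MEAN{\VEC m_t},\qquad
  \tilde X^i_t=E^i_t-\MEAN{\VEC E_t}.
\]
Note that $\hat{\VEC X}_t$ is $\mathcal G_t$-measurable and
$\MEAN{\hat{\VEC X}_t}=Z_t$.

\begin{lemma}\label{lem:est}
The tuple $\tilde{\VEC X}_t$ does not depend on the strategy, is centered, and
is independent of $\mathcal G_t$. Hence
$\hat{\VEC X}_t=\EXP[\VEC X_t\mid\mathcal G_t]$.
\end{lemma}

\begin{proof}
Mark with a ring the variables generated by the same initial states and noise
when $B_t$, $D_t$, and $C^z_t$ are set to zero. The ringed subsystems are
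independent and identically distributed. The recursion
\begin{align*}
  E^i_t&=(I-L_tC^x_t)(X^i_t-p^i_t)-L_tV^i_t,\\
  X^i_{t+1}-p^i_{t+1}&=A_tE^i_t+W^i_t
\end{align*}
involves neither these matrices nor the strategy. Therefore
$E^i_t=\mathring X^i_t-\EXP[\mathring X^i_t\mid\mathring Y^i_{1:t}]$. It
follows that $\VEC E_t$, and with it $\tilde{\VEC X}_t$, is centered and
uncorrelated with $\mathring{\VEC Y}_{1:t}$. The covariance of $E^i_t$ with
$\mathring Z_s$ is the same for all $i$, so $\tilde{\VEC X}_t$ is also
uncorrelated with $\mathring Z_{1:t}$. These variables are jointly Gaussian, so
$\tilde{\VEC X}_t$ is independent of the pair
$(\mathring{\VEC Y}_{1:t},\mathring Z_{1:t})$. By induction on $t$, this pair
determines $(\VEC Y_{1:t},Z_{1:t})$, because $\VEC X_t-\mathring{\VEC X}_t$ is
a linear function of $(\VEC U_{1:t-1},Z_{1:t-1})$.
\end{proof}

Since $r_t$ is a quadratic form, Lemma~\ref{lem:est} gives
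\[
  \EXP\,r_t(\VEC X_t,\VEC U_t)
  =\EXP\,r_t(\hat{\VEC X}_t,\VEC U_t)+\EXP\,r_t(\tilde{\VEC X}_t,\VEC 0).
\]
By~\eqref{eq:sum} and Lemma~\ref{lem}, the cost is at least the constant
$J_0+\sum_t\EXP\,r_t(\tilde{\VEC X}_t,\VEC 0)$, with equality if and only if
\eqref{eq:ce} holds almost surely at all times. Equations~\eqref{eq:ce}
and~\eqref{eq:local} define a linear centralized strategy, which is thus
optimal. It is unique by the same induction as before.

Under this strategy,
$U^i_t-\MEAN{\VEC U_t}=K^x_t(m^i_t-\MEAN{\VEC m_t})$. Subtracting averages
in~\eqref{eq:local} shows that $\xi^i_t=m^i_t-\MEAN{\VEC m_t}$ and
$\pi^i_t=p^i_t-\MEAN{\VEC p_t}$ obey~\eqref{eq:filter}. Controller $i$ can run
this recursion when $\MEAN{\VEC Y_t}$ is shared. This proves
Theorem~\ref{thm:noisy}.\hfill$\square$

\section{Numerical Example}

The following exact computation proves Proposition~\ref{prop:false}. Take
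$n=T=2$ and the scalar parameters
\begin{gather*}
  A_t=B_t=R_t=C^x_t=1,\qquad D_t=C^z_t=0,\\
  Q_1=P_1=0,\qquad Q_2=1,\qquad P_2=2,\\
  \Sigma_X=2,\qquad \Sigma_W=\Sigma_V=1 .
\end{gather*}
Then $M^x_2=1$, $M^z_2=3$, $M^x_1=-K^x_1=\frac12$, and
$M^z_1=-K^z_1=\frac34$. The residual $r_2$ is minimized, with value zero, by
$\VEC U_2=0$, which is also what \eqref{eq:ce} prescribes. We make this choice
and drop the subscript $t=1$ on random variables. Expanding $r_1$
in~\eqref{eq:sum} gives
\begin{equation}\label{eq:excess}
  J-J_0=\EXP\big[(e^1)^2+(e^2)^2+\tfrac12(e^1+e^2)^2\big],
\end{equation}
where $e^i=U^i+\frac12X^i+\frac14Z$.

Write $X^1=Z+\Delta$ and $X^2=Z-\Delta$. The variables $Z$, $\Delta$, $V^1$,
and $V^2$ are independent standard Gaussians. Hence, given $(Y^i,Z)$, the state
$X^i$ has mean $Z+\frac12(Y^i-Z)$ and variance $\frac12$.

Consider the decentralized laws $U^i=-\frac34Z-a(Y^i-Z)$. For these,
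$e^i=\pm(\frac12-a)\Delta-aV^i$, with opposite signs for the two subsystems, so
\[
  J-J_0=\tfrac12-2a+5a^2 .
\]
With the conditional mean as $\hat X^i$, the law~\eqref{eq:ce} is the case
$a=\frac14$ and gives $\frac5{16}$. With $\hat X^i=0$, it has
$e^i=\frac12X^i$ and gives $\frac32$. Both are beaten by $a=\frac15$, which
gives $\frac3{10}$.

Next, every law of the form~\eqref{eq:noisy} satisfies
$\EXP[(e^i)^2]\ge\frac14\operatorname{Var}(X^i\mid Y^i,Z)=\frac18$, so
$J-J_0\ge\frac14$ by~\eqref{eq:excess}. The centralized law
$U^i=-\frac34Z-\frac13(Y^i-\MEAN{\VEC Y})$ has
$e^1=-e^2=\frac16(\Delta-V^1+V^2)$ and gives $J-J_0=\frac16<\frac14$. This
proves Proposition~\ref{prop:false}.\hfill$\square$

The step that fails in~\cite{AM} is Lemma~2 of that paper, whose proof treats
the subsystems as conditionally independent. Conditioning on the mean-field
destroys their independence: here $X^1+X^2=2Z$. The full observation theorem
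does not rely on that lemma.

\section{Conclusion}

Under full local observation, the theorem of Arabneydi and Mahajan follows from
a completed square, one use of Jensen's inequality, and a telescoping sum, all
in the original variables. The equality case of Jensen's inequality forces
$U^i_t-K^x_tX^i_t$ to be common to all subsystems, and the second Riccati
equation fixes the common value.

Under noisy observation, the strategy proposed in~\cite{AM} need not be
optimal. In the Gaussian model, the same residual gives the optimal strategy
once the average observation is shared as well. We have not determined the
optimal strategy for the general noisy model when only the mean-field is
shared.

\begin{thebibliography}{99}

\bibitem{Wit} H.~S. Witsenhausen, ``A counterexample in stochastic optimum
control,'' \emph{SIAM J. Control}, vol.~6, no.~1, pp.~131--147, 1968.

\bibitem{AM} J.~Arabneydi and A.~Mahajan, ``Team-optimal solution of finite
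number of mean-field coupled LQG subsystems,'' in \emph{Proc. 54th IEEE Conf.
Decision and Control}, 2015, pp.~5308--5313; arXiv:2012.02052.

\bibitem{AM2} J.~Arabneydi and A.~Mahajan, ``Linear quadratic mean field teams:
Optimal and approximately optimal decentralized solutions,'' arXiv:1609.00056.

\bibitem{GM} S.~Gao and A.~Mahajan, ``Optimal control of network-coupled
subsystems: Spectral decomposition and low-dimensional solutions,''
arXiv:2009.12367.

\bibitem{MM} D.~Madjidian and L.~Mirkin, ``Distributed control with low-rank
coordination,'' arXiv:1310.1025.

\bibitem{PC} D.~Patel and M.~P. Chapman, ``Risk-aware finite-horizon social
optimal control of mean-field coupled linear-quadratic subsystems,''
arXiv:2406.05239.

\bibitem{WZZ} B.-C. Wang, H.~Zhang, and J.-F. Zhang, ``Mean field linear
quadratic control: Uniform stabilization and social optimality,''
arXiv:2002.12363.

\bibitem{Yong} J.~Yong, ``A linear-quadratic optimal control problem for
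mean-field stochastic differential equations,'' arXiv:1110.1564.

\bibitem{LTT} X.~Li, A.~H. Tai, and F.~Tian, ``A class of discrete-time
mean-field stochastic linear-quadratic optimal control problems with financial
application,'' arXiv:1706.04316.

\bibitem{Astrom} K.~J. {\AA}str\"om, \emph{Introduction to Stochastic Control
Theory}. Academic Press, 1970.

\bibitem{AA} J.~Arabneydi and A.~G. Aghdam, ``Deep structured teams in
arbitrary-size linear networks: Decentralized estimation, optimal control and
separation principle,'' arXiv:2110.12217.

\bibitem{AndersonMoore} B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal
Filtering}. Prentice-Hall, 1979.

\end{thebibliography}

\end{document}
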